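\documentclass[final]{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\C}[1]{{\cal {#1}}}

\title{An exponential lower bound for global collocation methods
applied to unconstrained optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound is derived for the number of points that global polynomial
collocation needs in order to reproduce the optimal value of a control
problem. For a scalar unconstrained problem with entire data on a horizon of
length $T$, collocation with a state of degree $N$ at any $N$ distinct points
underestimates the optimal value by at least $3/4$ whenever
$2\le N\le e^{cT}$. For the Radau points the defect disappears when
$N\ge e^{CT}$, while an $hp$ Radau scheme avoids it with $O(T)$ points.
Let $\Lambda$ be the Lebesgue constant of the points. If $\log(N\Lambda)$ is
small compared with both $N$ and $T$, then a similar failure occurs for a
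problem whose Hamiltonian is strongly convex at the solution, and the spurious
trajectory has bounded derivatives up to any prescribed order and a small
residual between the collocation points. Finally, unless $\Lambda$ is
exponentially large in $N$, a Jacobian of size $O(\log(N\Lambda))$ can make the
linearized discrete dynamics on $[-1,1]$ singular. This order is sharp.
\end{abstract}

\section{Introduction}
We determine how many collocation points are needed to approximate the
unconstrained control problem
\begin{equation}\label{P}
\begin{array}{cl}
\mbox{minimize} & (x(T)+1)^2\\
\mbox{subject to} & \dot x(t)=x(t)\sin u(t),\quad t\in[0,T],\\
& x(0)=1,
\end{array}
\end{equation}
where the state $x$ and the control $u$ are scalar. Every trajectory is
positive. The control $u=-\pi/2$ is optimal, the optimal state is $e^{-t}$, and
the optimal value is $(1+e^{-T})^2>1$.

Let $\C{P}_N$ be the space of real polynomials of degree at most $N$. Given
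points $0\le t_1<\cdots<t_N\le T$, the global collocation approximation to
(\ref{P}) is
\begin{equation}\label{D}
\begin{array}{cl}
\mbox{minimize} & (x(T)+1)^2\\
\mbox{subject to} & \dot x(t_i)=x(t_i)\sin u_i,\quad 1\le i\le N,\\
& x(0)=1,\quad x\in\C{P}_N.
\end{array}
\end{equation}
Particular choices of the points give the Gauss and Radau schemes \cite{Garg}
and the integral form of the Lobatto scheme \cite{AHR,ZJ}.
Here the points are arbitrary, and they may depend on $T$.

Hager, Hou, and Rao \cite{Radau,Gauss} analyze the Radau and Gauss schemes for
general unconstrained problems. They obtain a discrete local minimizer that
converges at a spectral rate, assuming a smooth solution, a strongly convex
Hamiltonian, and a state Jacobian of norm at most $1/4$ when time is scaled to
$[-1,1]$. Control constraints are treated in \cite{hp,HLMRW}. In the $hp$ theory
of \cite{hp}, the bound on the Jacobian becomes a bound on the mesh spacing. It
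is also noted in \cite{hp,Gauss} that global collocation equations can be
infeasible for particular values of $N$. Consistency results for Lobatto
collocation on a fixed horizon appear in \cite{GRKF,Kang}.

These results leave two questions open. First, an optimization code is given the
whole discrete problem, not just a neighborhood of the continuous solution.
How large must $N$ be before the optimal value of that problem can be trusted?
Second, is the restriction on the Jacobian a feature of the Gauss and Radau
points, or is some such restriction forced on every well-conditioned set of
points? Our answer to the first question is the following.
\smallskip

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. If
$2\le N\le e^{cT}$, then for every choice of $N$ distinct collocation points in
$[0,T]$, the optimal value of $(\ref{D})$ is at most $1/N^2$.
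\end{theorem}
\smallskip

Thus the discrete values decay toward the wrong answer over an exponentially
long range of $N$, although a polynomial of degree $O(T+\log(1/\varepsilon))$
approximates the optimal state to within $\varepsilon$.

One might hope to exclude the spurious solutions by convexity near the true
solution, by bounds on the variables and their derivatives, or by checking the
differential equation between the collocation points. The next result shows that
these safeguards can all fail. Keep the dynamics of (\ref{P}), and replace the
objective by
\begin{equation}\label{B}
\int_0^T \left[W(x(t))+u(t)^2\right]dt,\qquad W(x)=(x-1)^2(3x^2+5x+1).
\end{equation}
Since $W(x)\ge(x-1)^2$ for $x\ge0$, the unique global minimizer is $x^*=1$,
$u^*=0$, and the optimal value is $0$. Along this solution the costate and the
state Jacobian vanish, and the Hessian of the Hamiltonian is
$\mathrm{diag}(18,2)$. The running-cost analogues of the three assumptions of
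\cite{Radau} therefore hold with constants independent of $T$. The discrete
objective is
\begin{equation}\label{BD}
\sum_{i=1}^N\omega_i\left[W(x(t_i))+u_i^2\right],\qquad
\omega_i>0,\quad \sum_{i=1}^N\omega_i=T,\quad
\sum_{i=1}^N\omega_it_i=\frac{T^2}{2}.
\end{equation}
For every $N$, the exact solution is a strict local minimizer of the discrete
problem. Let $\Lambda$ be the Lebesgue constant of the collocation points, that
is, the maximum over the time interval of $\sum_i|\ell_i|$, where
$\ell_1,\ldots,\ell_N\in\C{P}_{N-1}$ is the Lagrange basis.
\smallskip

\begin{theorem}\label{robust}
For each integer $r\ge1$ there is a constant $C_r$ with the following property.
If $N\ge2$ and $C_r\log(N\Lambda)\le\min\{N,T\}$, then there exist
$x\in\C{P}_{N-1}$ and an infinitely differentiable function $u$ on $[0,T]$
such that
\begin{itemize}
\item[{\rm(a)}] $x$ and $u_i=u(t_i)$ satisfy the constraints of $(\ref{D})$
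exactly;
\item[{\rm(b)}] on $[0,T]$ we have $|x|\le2$ and $|u|\le1$, and the derivatives
of $x$ and $u$ of orders $1$ through $r$ are bounded by $1$;
\item[{\rm(c)}] $|\dot x-x\sin u|\le N^{-r}$ on $[0,T]$;
\item[{\rm(d)}] the objective $(\ref{BD})$ is at most $-T/3$.
\end{itemize}
\end{theorem}
\smallskip

The Gauss, Radau, Lobatto, and Chebyshev points have Lebesgue constants bounded
by a power of $N$; see \cite{Leb} for the Radau points. For all of them,
Theorem~\ref{robust} applies from a fixed value of $N$ up to a value that is
exponential in $T$. Since $x$ has degree at most $N-1$, the theorem also covers
the original Lobatto and Chebyshev schemes \cite{EKR,FR}, in which the number of
collocation points exceeds the degree by one.

The exponential order in these theorems is correct, and a mesh removes the
difficulty.
\smallskip

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for $T\ge1$, every feasible
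discrete state is positive at all collocation points in each of the following
cases:
\begin{itemize}
\item[{\rm(a)}] global collocation at $N\ge e^{CT}$ Radau points, with $t_N=T$;
\item[{\rm(b)}] continuous piecewise polynomial collocation at Radau points that
include the right end of each interval, with arbitrary degrees, on a mesh of
spacing at most $1/3$.
\end{itemize}
In both cases the discrete value for $(\ref{P})$ is at least $1$, and
$(x^*,u^*)$ is the unique global minimizer of $(\ref{BD})$. In case {\rm(a)} the
discrete value for $(\ref{P})$ is also at most $(1+3e^{-T})^2$.
\end{theorem}
\smallskip

For the second question, let $-1\le\tau_1<\cdots<\tau_N\le1$ have Lebesgue
constant $\Lambda$, and consider the linearized discrete dynamics
\begin{equation}\label{lin}
\dot x(\tau_i)-b_ix(\tau_i)=p_i,\quad 1\le i\le N,\qquad
x(-1)=q,\quad x\in\C{P}_N.
\end{equation}
In \cite{Radau} this system is inverted for the Radau points when
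$|b_i|\le1/4$. Conditions of the same kind, independent of the degree, are used
for Galerkin time stepping \cite{HW}.
\smallskip

\begin{theorem}\label{singular}
Let $N\ge2$.
\begin{itemize}
\item[{\rm(a)}] There is an absolute constant $C$ such that, for any points and
any $\sigma$ with $C\log(N\Lambda)\le\sigma\le N/6$, the system $(\ref{lin})$ is
singular for some coefficients satisfying $|b_i-\sigma|\le1/N$.
\item[{\rm(b)}] For every $\nu>0$ there are points with
$\Lambda\le2N^3e^{2\nu}$ for which $(\ref{lin})$ is nonsingular whenever
$b_i<\nu$ for all $i$.
\end{itemize}
\end{theorem}
\smallskip

When $\nu\ge\log N$, the points in (b) satisfy $\log(N\Lambda)\le7\nu$.
Hence the order $\log(N\Lambda)$ in (a) cannot be reduced.

Discrete costs below the true optimum have been found before, for nonsmooth
solutions with free mesh points \cite{EHR}, and failures caused by the
transcription are studied numerically in \cite{SGAD}. Theorem~\ref{robust} is
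similar in form to the impossibility theorem of \cite{PTK} for approximation from
equispaced samples, though the proof is different. The sensitivity of spectral
differentiation matrices to general perturbations, and the role of exponentials
as approximate null vectors, are well known \cite{TE,TT}.
Theorem~\ref{singular}(a) uses the same approximate null vectors. Its additional
content is that the perturbation can be taken diagonal, so that it comes from a
differential equation, and that the points are arbitrary.

The same distinction lies behind Theorems~\ref{main} and~\ref{robust}. If an
additive error were allowed in the dynamics, a control could drive the state
close to zero, let the error carry it across, and then amplify it. The
collocation equations allow no such error: they are homogeneous, and by
Theorem~\ref{upper}(b) they preserve signs on a mesh, however long the horizon.
We show that a global polynomial can carry a small oscillation which keeps the
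state away from zero at about half of the points. At those points a change in
the control imitates the additive error. At the remaining points the error is
removed by Hermite interpolation. When $\Lambda$ is too large for this argument,
a second construction, based on the zeros of the state, exploits the large
Lebesgue constant directly.

Our results do not conflict with the local theory, and a solver started near the
true solution need not find the spurious points. In these two examples one could
also remove them by imposing the redundant constraint $x\ge0$, but this requires
knowing the invariant set in advance. The constants have not been optimized.

Section~\ref{setting} restates feasibility as a polynomial inequality and
collects facts about interpolation points. Section~\ref{residual} converts an
additive residual into a change of the control. Section~\ref{moderate} uses this
to prove Theorem~\ref{robust}, and Section~\ref{large} treats large Lebesgue
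constants and completes the proof of Theorem~\ref{main}.
Theorems~\ref{upper} and~\ref{singular} are proved in Sections~\ref{radau}
and~\ref{inverse}.

{\bf Notation.}
From now on $\|\cdot\|$ is the sup-norm on $[-1,1]$, a dot denotes
differentiation, and $y^{(j)}$ is the $j$-th derivative of $y$. We assume
$N\ge2$ unless stated otherwise, and we set
\[
Q=N^2\Lambda .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, while $C_r$ and $C_j$ may also depend on the subscript. Since
$Q\ge4$, a constant factor can be absorbed in a power $Q^C$.

\section{Abstract setting}\label{setting}
The substitution $t=T(1+\tau)/2$ turns the collocation points into points
$\tau_i\in[-1,1]$ and does not change $\Lambda$. A polynomial $x\in\C{P}_N$ in
the variable $\tau$ is a feasible state in (\ref{D}) if and only if
\begin{equation}\label{feasible}
x(-1)=1\quad\mbox{and}\quad |\dot x(\tau_i)|\le L|x(\tau_i)|,\quad 1\le i\le N,
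\end{equation}
where $L=T/2$. To prove Theorem~\ref{main}, we must solve (\ref{feasible}) with
$L=C\log N$ and $|x(1)+1|\le1/N$.

We use Markov's inequality \cite{DL}: $\|\dot p\|\le N^2\|p\|$ for every real or
complex polynomial $p$ of degree at most $N$. It implies that
\begin{equation}\label{plateau}
|p|\ge\|p\|/2\quad\mbox{on a closed subinterval of $[-1,1]$ of length }1/(2N^2).
\end{equation}
Such an interval contains a point at distance at least $1/(4N^2)$ from any given
complex number $z$. Applying (\ref{plateau}) to a quotient, we obtain
\begin{equation}\label{division}
\|p/(\tau-z)\|\le8N^2\|p\|\quad\mbox{whenever }p(z)=0.
\end{equation}
Let $\Omega$ be the positive multiple of $\prod_{i=1}^N(\tau-\tau_i)$ with
$\|\Omega\|=1$.
\smallskip

\begin{lemma}\label{points}
The collocation points have the following properties.
\begin{itemize}
\item[{\rm(a)}] $\tau_{i+1}-\tau_i\ge1/Q$.
\item[{\rm(b)}] If $\tau\in[-1,1]$ and $1/(4Q)\le|\tau-\tau_i|\le1/(2Q)$, then
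$|\Omega(\tau)|\ge1/(16Q^2)$.
\item[{\rm(c)}] If $N\ge C\log Q$, with $C$ sufficiently large, then at least
nine of the points lie in $[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Markov's inequality gives $\|\dot\ell_i\|\le Q$, which implies (a). The identity
$\Omega(\tau)=\dot\Omega(\tau_i)(\tau-\tau_i)\ell_i(\tau)$ shows that
$|\dot\Omega(\tau_i)|\ge1/(2\Lambda)$. Since $\ell_i\ge1/2$ within distance
$1/(2Q)$ of $\tau_i$, the same identity yields (b).

For (c), suppose that $[0,1]$ contains at most eight points. Choose
$\xi\in[1/2,1]$ at distance at least $1/40$ from each of them, and put
\[
p(\tau)=\left(1-\frac{(\tau-\xi)^2}{4}\right)^m\prod_{\tau_j\ge0}(\tau-\tau_j),
\qquad m=\left\lfloor\frac{N-9}{2}\right\rfloor .
\]
Then $p\in\C{P}_{N-1}$, $|p(\xi)|\ge40^{-8}$, and $|p(\tau_i)|\le2^8(15/16)^m$
for all $i$. Hence $\Lambda\ge80^{-8}(16/15)^m$, which contradicts
$N\ge C\log Q$ when $C$ is large.
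\end{proof}
\smallskip

The next lemma says that interpolation remains polynomially well conditioned
when roughly every other point is discarded.
\smallskip

\begin{lemma}\label{half}
Let $I\subset\{1,\ldots,N\}$ satisfy
\begin{equation}\label{balance}
\bigl|\,2\,\#(I\cap\{1,\ldots,k\})-k\,\bigr|\le9,\qquad1\le k\le N.
\end{equation}
Then the Lagrange basis $\ell_i^I$ for the points $\tau_i$, $i\in I$, satisfies
$\|\ell_i^I\|\le Q^C$.
\end{lemma}
\begin{proof}
Fix $i\in I$. For $j\ne i$, let $\mu_j=1$ if $j\in I$ and $\mu_j=-1$ otherwise,
and let $\mu_i=0$. By (\ref{balance}), a sum of consecutive $\mu_j$ is at most
$19$ in magnitude. Define $U(\tau)=\sum_{j\ne i}\mu_j\log|\tau-\tau_j|$.
Comparing the products that define the two Lagrange bases gives
\[
\ell_i^I(\tau)^2=|\ell_i(\tau)|\exp\left(U(\tau)-U(\tau_i)\right).
\]
Suppose that $\tau\in[-1,1]$ has distance at least $1/(4Q)$ from every $\tau_j$,
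$j\ne i$. On each side of $\tau$, the numbers $\log|\tau-\tau_j|$ are monotone in
$j$ and at most $\log(4Q)$ in magnitude. Summation by parts gives
$|U(\tau)|\le C\log Q$. By Lemma~\ref{points}(a), this bound also holds at
$\tau_i$, and so $|\ell_i^I(\tau)|\le Q^C$. Again by Lemma~\ref{points}(a), every
closed subinterval of length $1/(2Q)$ contains such a $\tau$. The lemma now
follows from (\ref{plateau}).
\end{proof}

\section{Analysis of the residual}\label{residual}
The following lemma is the main tool. It shows that a residual which is small in
absolute terms can be made small relative to the state, even at points where the
state is close to zero.
\smallskip

\begin{lemma}\label{absorb}
There is an absolute constant $\kappa$ with the following property. Let
$N\ge10$, $r\ge0$, $\varepsilon>0$, and $\C{J}\subset\{1,\ldots,N-9\}$. Let $a$
be a nondecreasing affine function with $\|a\|\le N$, and write
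$\C{L}y=\dot y-ay$. If a polynomial $y$ satisfies
$|\C{L}y(\tau_i)|\le\varepsilon$ for $i\in\C{J}$, then there exists
$h\in\C{P}_{N-1}$ such that $h(-1)=0$, $\|h\|\le Q^{\kappa+r}\varepsilon$, and
\begin{equation}\label{relative}
|\C{L}(y+h)(\tau_i)|\le Q^{-r}|(y+h)(\tau_i)|,\qquad i\in\C{J}.
\end{equation}
\end{lemma}
\begin{proof}
By scaling we may take $\varepsilon=1$.

{\it Step 1: an oscillating solution of the homogeneous equations.}
The polynomials in $\C{P}_{N-1}$ that vanish at $\pm1$ form a space of dimension
$N-2$. It contains a $w$ with $\|w\|=1$ for which $R=\C{L}w$ vanishes at
$\tau_1,\ldots,\tau_{N-3}$. Let $E(\tau)=\exp(-\int_{-1}^\tau a)$, so that $ER$
is the derivative of $Ew$. Then
\[
w(\tau)=\int_{-1}^\tau\frac{E(s)}{E(\tau)}R(s)\,ds
=-\int_\tau^1\frac{E(s)}{E(\tau)}R(s)\,ds .
\]
Since $a$ is nondecreasing, $E(s)/E(\tau)\le1$ in the first integral when
$a(\tau)\le0$, and in the second when $a(\tau)\ge0$. It follows that
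$\|R\|\ge1/2$.

The degree of $R$ is at most $N$. Hence $R=\Omega_0p$, where
$\Omega_0=\Omega/\prod_{j=N-2}^N(\tau-\tau_j)$ and $p\in\C{P}_3$. We have
$|\Omega_0|\ge|\Omega|/8$ on $[-1,1]$, and $\|\Omega_0\|\le(8N^2)^3$ by
(\ref{division}), so $\|p\|\ge Q^{-C}$. Equivalence of norms on $\C{P}_3$ and
rescaling give $\int_J|p|\ge c|J|^4\|p\|$ for every interval $J\subset[-1,1]$.
Together with Lemma~\ref{points}(b), this shows that there is an absolute
constant $\kappa_1$ such that
\begin{equation}\label{lobe}
\int_J|R|\ge4Q^{-\kappa_1}
\end{equation}
whenever $J\subset[-1,1]$ is one of the two intervals on which
$1/(4Q)\le|\tau-\tau_i|\le1/(2Q)$.

Consider a gap $(\tau_i,\tau_{i+1})$ that contains no zero of $p$. There $R$ has
constant sign. Let $E_*=\max\{E(\tau_i),E(\tau_{i+1})\}$, and choose $J$ inside
the gap, next to an end at which $E=E_*$. Since $\|a\|\le N$, we have
$E\ge E_*/2$ on $J$. Therefore
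\[
E_*\left(|w(\tau_i)|+|w(\tau_{i+1})|\right)\ge
\left|\int_{\tau_i}^{\tau_{i+1}}ER\right|\ge2E_*Q^{-\kappa_1}.
\]
Thus the set
\[
G=\{i:|w(\tau_i)|\ge Q^{-\kappa_1}\}
\]
contains $i$ or $i+1$, except for at most three values of $i$.

{\it Step 2: Hermite correction.}
Group the indices in pairs $\{2k-1,2k\}$, leaving $N$ unpaired if it is odd. We
form a set $I$ as follows. It contains no index from the last four pairs and no
unpaired index. From any other pair that meets $G$ it contains exactly one
index, chosen so that the omitted index lies in $G$. From each of the remaining
pairs, of which there are at most three, it contains both indices. Then
(\ref{balance}) holds, $2\,\#I\le N-2$, and $\C{J}\setminus I\subset G$.

For $i\in I$ define
\[
z_i(\tau)=(1+\tau)\left[1-m_i(\tau-\tau_i)\right]\ell_i^I(\tau)^2,\qquad
m_i=2\dot\ell_i^I(\tau_i)-a(\tau_i).
\]
This polynomial has degree at most $2\,\#I$ and vanishes at $-1$. It has double
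zeros at the other points of $I$, and the choice of $m_i$ gives
$\C{L}z_i(\tau_i)=1$. By Lemma~\ref{half} and Markov's inequality,
$\|z_i\|\le Q^C$. Set
\[
z=-\sum_{i\in I\cap\C{J}}\C{L}y(\tau_i)\,z_i .
\]
Then $\C{L}(y+z)(\tau_i)=0$ for $i\in I\cap\C{J}$. Moreover, for an absolute
constant $\kappa_2$, we have $\|z\|\le Q^{\kappa_2}$ and
$|\C{L}(y+z)(\tau_i)|\le Q^{\kappa_2}$ for all $i\in\C{J}$.

{\it Step 3: choice of the amplitude.}
Let $h=z+\eta w$. Since $\C{L}w(\tau_i)=0$ for $i\in\C{J}$, the left side of
(\ref{relative}) does not depend on $\eta$. For each $i\in G$, the values of
$\eta$ with $|(y+h)(\tau_i)|<Q^{\kappa_2+r}$ form an interval of length at most
$2Q^{\kappa_1+\kappa_2+r}$. Some $\eta\in[0,3NQ^{\kappa_1+\kappa_2+r}]$ avoids
all these intervals. For this $\eta$, (\ref{relative}) holds when
$i\in\C{J}\setminus I$, and its left side is zero when $i\in\C{J}\cap I$. The
bounds on $z$ and $\eta$ give the bound on $h$.
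\end{proof}

\section{Moderate Lebesgue constants}\label{moderate}
We now build a polynomial that passes from $1$ to $-1$ with a tiny additive
residual, and correct it with Lemma~\ref{absorb}.
\smallskip

\begin{proposition}\label{cross}
For each integer $r\ge1$ there is a constant $C_r$ such that, if
$N\ge C_r\log Q$, then there exist $x\in\C{P}_{N-1}$ and an infinitely
differentiable function $b$ on $[-1,1]$ with the following properties:
\begin{itemize}
\item[{\rm(a)}] $x(-1)=1$ and $\dot x(\tau_i)=b(\tau_i)x(\tau_i)$ for
$1\le i\le N$;
\item[{\rm(b)}] $\|x\|\le1+Q^{-r}$, $\|\dot x-bx\|\le Q^{-r}$, and
$|x+1|\le Q^{-r}$ on $[-1/2,1]$;
\item[{\rm(c)}] $\|x^{(j)}\|\le C_r(\log Q)^j$ and
$\|b^{(j)}\|\le C_r(\log Q)^{j+1}$ for $0\le j\le r$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\sigma=\lceil\gamma\log Q\rceil$, where $\gamma$ depends only on $r$ and is
fixed below. The constant $C_r$ is chosen after $\gamma$, so we may assume that
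$N$ exceeds any prescribed absolute multiple of $\sigma$. Write
\[
s=\tau+3/4\in[-1/4,7/4],\qquad a=\sigma s,\qquad\varepsilon=e^{-3\sigma},
\qquad \C{L}y=\dot y-ay.
\]

{\it Step 1: an approximate solution.}
With $m=11\sigma$, define the odd polynomial
\[
Y(s)=\sum_{j=0}^{m-1}\frac{\sigma^js^{2j+1}}{(2j+1)!!},
\qquad\mbox{for which}\qquad
\dot Y-\sigma sY=1-\frac{(\sigma s^2)^m}{(2m-1)!!}.
\]
Since $(2m-1)!!\ge(m/e)^m\ge(4\sigma)^m$, the right side lies in $[0,1]$ for
$|s|\le2$. The series gives $|Y|\le2e^{2\sigma}$ for $|s|\le2$, and
$Y(1/32)\ge1/32$. Integrating $\dot Y\ge\sigma sY$ from $1/32$, we find that
$|Y|\ge e^{\sigma/700}/32$ for $1/16\le|s|\le2$.

Next, let
\[
\varphi(s)=s^2(4-s^2)^{99},\qquad
Z(s)=\int_0^s\varphi^k\Big/\int_0^2\varphi^k .
\]
The function $\varphi$ attains its maximum over $[0,2]$ only at $s=1/5$. Hence
$\dot Z$ decays geometrically in $k$, uniformly on the sets $|s|\le1/8$ and
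$1/4\le|s|\le2$. We take $k=K\sigma$, where $K$ is an absolute integer so large
that $0\le\dot Z\le e^{-4\sigma}$ on these sets. Define
\[
y(\tau)=-Z(s)-\varepsilon Y(s).
\]
Its degree is at most $C\sigma$, so $y\in\C{P}_{N-1}$. Since $Y$ and $Z$ both have
the sign of $s$, the preceding bounds give $\|y\|\le1+2e^{-\sigma}$ and
\begin{align}
|y+\mathrm{sign}(s)|&\le4e^{-\sigma}&&\mbox{for }|s|\ge1/4,\label{y1}\\
|\C{L}y|\le2\varepsilon,\quad |y|&\le3e^{-\sigma}&&\mbox{for }|s|\le1/8,\label{y2}\\
|y|&\ge\varepsilon e^{\sigma/700}/32&&\mbox{for }|s|\ge1/16.\label{y3}
\end{align}
We also have
\begin{equation}\label{y4}
|y^{(j)}|\le C_j\sigma^j|y|\qquad\mbox{for }1/16\le|s|\le7/4.
\end{equation}
Indeed, $|Y^{(j)}|\le(2m/|s|)^j|Y|$ because $Y$ is odd and has nonnegative
coefficients. The derivatives of $\log\varphi$ are bounded on the set in
(\ref{y4}), so $|Z^{(j)}|\le C_jk^{j-1}\dot Z$ there for $j\ge1$. Finally,
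$\dot Z\le(2k+1)|Z|/|s|$ because $\varphi(s)/s^2$ decreases with $|s|$.

{\it Step 2: correction of the state.}
Let $\C{J}=\{i:|\tau_i+3/4|\le1/8\}$. By Lemma~\ref{points}(c), it contains none
of the last nine indices. In view of (\ref{y2}), we can apply
Lemma~\ref{absorb} with $2\varepsilon$ and $r+1$ in place of $\varepsilon$ and
$r$. Let $h$ be the resulting correction, and put $v=y+h$. Markov's inequality
gives $\|h^{(j)}\|\le2Q^{\kappa+2r+1}\varepsilon$ for $j\le r$. Since $\kappa$
does not depend on $\gamma$, (\ref{y3}) allows us to fix $\gamma$ so large that
\begin{equation}\label{small}
\varepsilon+\sum_{j=0}^r\|h^{(j)}\|\le Q^{-r-3}\min\{1,|y(\tau)|\}
\quad\mbox{for }|s|\ge1/16,
\end{equation}
and also $3(8Q)^re^{-\sigma}\le Q^{-r-1}$.

{\it Step 3: the coefficient.}
Fix a smooth function $\chi(s)$ with values in $[0,1]$ which equals $0$ for
$|s|\le1/16$ and $1$ for $|s|\ge1/8$. Set
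\[
b_0=(1-\chi)a+\chi\dot y/y=a+\chi\,(\C{L}y)/y .
\]
By (\ref{y4}), $\|b_0^{(j)}\|\le C_j\sigma^{j+1}$. In particular,
$\|b_0\|\le N\le Q$. We claim that
\begin{equation}\label{di}
\dot v(\tau_i)=\left(b_0(\tau_i)+d_i\right)v(\tau_i)
\quad\mbox{for some }|d_i|\le2Q^{-r-1},\quad 1\le i\le N.
\end{equation}
For $i\in\C{J}$ this follows from (\ref{relative}), since
$|b_0-a|\le Q^{-r-1}$ on $|s|\le1/8$ by (\ref{y2}) and (\ref{small}). At the
other points $b_0=\dot y/y$, and (\ref{small}) gives
$|\dot v-b_0v|=|\dot h-b_0h|\le Q^{-r-2}|y|\le Q^{-r-1}|v|$.

Let $\beta$ be a fixed smooth function supported in $(-1/2,1/2)$, with
$0\le\beta\le1$ and $\beta(0)=1$. Define
\[
b(\tau)=b_0(\tau)+\sum_{i=1}^Nd_i\,\beta(Q(\tau-\tau_i)),\qquad x=v/y(-1).
\]
The terms of the sum have disjoint supports by Lemma~\ref{points}(a). Hence
(\ref{di}) and $h(-1)=0$ give (a), and the bounds on $b$ in (c) follow as well.
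The derivatives of $y$ through order $r$ are bounded by (\ref{y4}) when
$|s|\ge1/16$. When $|s|\le1/8$ they are at most $3(8Q)^re^{-\sigma}\le1$, by
(\ref{y2}) and Markov's inequality on that subinterval. With (\ref{small}), this
completes (c). Finally,
\[
\dot v-bv=(1-\chi)\C{L}y+\dot h-b_0h-(b-b_0)v
\]
has norm at most $CQ^{-r-1}$. By (\ref{y1}) and (\ref{small}), the same bound
holds for $|y(-1)-1|$, for $\|v\|-1$, and for $|v+1|$ on $[-1/2,1]$. Since $Q$
is large, (b) follows.
\end{proof}
\smallskip

{\it Proof of Theorem~$\ref{robust}$.}
Since $\log Q\le2\log(N\Lambda)$, Proposition~\ref{cross} applies. Return to the
variable $t$ and set $u=\arcsin(2b/T)$. Each derivative with respect to $t$
contributes a factor $2/T$. Thus the $j$-th derivatives of $x$ and of $2b/T$ are
bounded by $C_r(\log Q/T)^j$ and $C_r(\log Q/T)^{j+1}$, respectively. If the
constant in the theorem is large enough, then $u$ is well defined,
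$|u|\le1/10$, and (a)--(c) hold.

The derivative of $W$ is $3(x^2-1)(4x-1)$. Hence $W\le W(1/4)<1.38$ on $[-1,1]$,
while $W(-1)=-4$. As $Q$ is large, $W(x(t_i))+u_i^2$ is at most $1.4$ for every
$i$, and at most $-3.9$ when $t_i\ge T/4$. Let $\theta T$ be the sum of the
weights of the points $t_i\ge T/4$. The conditions in (\ref{BD}) give
$1/2\le(1-\theta)/4+\theta$, so $\theta\ge1/3$. The objective is therefore at
most $(2\cdot1.4-3.9)T/3<-T/3$.
\endproof
\smallskip

The particular form of the dynamics plays little role. Suppose that for all
$|x|\le2$ and $|b|\le1$ there is a control value with $f(x,u)=bx$. Then the same
polynomial is a feasible discrete state for $\dot x=f(x,u)$. An example is the
logistic model $\dot x=x(1-x-u)$ with unconstrained control.

\section{Large Lebesgue constants}\label{large}
Theorem~\ref{main} allows the points to cluster in any way, so
Lemma~\ref{points} may give no useful information. The following estimate does
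not refer to the points at all.
\smallskip

\begin{lemma}\label{zeros}
Let $g$ be a real polynomial of degree exactly $N$ with $g(-1)=1$, and let
\[
\mu=\max\left\{\int_{-1}^1v\;:\;v\in\C{P}_{N-1},\;\;
|v|\le|g|+|\dot g|\mbox{ on }[-1,1]\right\}.
\]
Then $\|g\|\le CN^{13}(1+\mu)$.
\end{lemma}
\begin{proof}
Write $M=\|g\|$. The admissible polynomials $v$ form a compact symmetric set,
which contains $\dot g$ and $[(1+\tau)\dot g-Ng]/N$. Integrating these two
polynomials gives $|g(1)-1|\le\mu$ and $|2g(1)-(N+1)\int g|\le N\mu$. Hence
\begin{equation}\label{mean}
\left|\int_{-1}^1g\right|\le1+2\mu .
\end{equation}

Let $z_1,\ldots,z_N$ be the complex zeros of $g$, repeated according to
multiplicity, and define
\[
F_k=\int_{-1}^1\frac{g(\tau)}{\tau-z_k}\,d\tau,\qquad
V(\tau)=\sum_{k=1}^N\overline{F_k}\,\frac{g(\tau)}{\tau-z_k}.
\]
Nonreal zeros occur in conjugate pairs, so $V$ is real and lies in
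$\C{P}_{N-1}$. By (\ref{division}), $|F_k|\le16N^2M$, and for $k\ne l$,
\[
|F_k-F_l|=|z_k-z_l|\left|\int_{-1}^1
\frac{g(\tau)\,d\tau}{(\tau-z_k)(\tau-z_l)}\right|
\le128N^4M|z_k-z_l| .
\]
Given $\tau\in[-1,1]$ with $g(\tau)\ne0$, let $z_l$ be a zero nearest to $\tau$.
Then $|z_k-z_l|\le2|\tau-z_k|$ for all $k$. Since $\dot g=\sum_kg/(\tau-z_k)$,
\[
|V(\tau)|=\left|\overline{F_l}\,\dot g(\tau)
+g(\tau)\sum_{k=1}^N\frac{\overline{F_k}-\overline{F_l}}{\tau-z_k}\right|
\le256N^5M\left(|\dot g(\tau)|+|g(\tau)|\right).
\]
By continuity this bound holds on all of $[-1,1]$. Thus $V/(256N^5M)$ is
admissible, and
\begin{equation}\label{squares}
\sum_{k=1}^N|F_k|^2=\int_{-1}^1V\le256N^5M\mu .
\end{equation}

It remains to bound $M$ in terms of $\int g$ and the $F_k$. Let
$s_1<s_2<\cdots$ be the points of $(-1,1)$ at which $g$ changes sign. If their
number is odd, append the point $1$. Define
\[
\rho(\tau)=\prod_k\frac{\tau-s_{2k}}{\tau-s_{2k-1}},
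\]
with $\rho=1$ if there is no sign change. The zeros and poles interlace, so
\[
\rho=1-\sum_k\frac{\alpha_k}{\tau-s_{2k-1}},\qquad
\frac1\rho=1+\sum_k\frac{\beta_k}{\tau-s_{2k}},
\]
where $\alpha_k>0$ and $\beta_k>0$. Expansion at infinity shows that
$\sum\alpha_k=\sum\beta_k=\sum(s_{2k}-s_{2k-1})\le2$.

The product $g\rho$ is a polynomial that does not change sign on $[-1,1]$. Take
the interval given by (\ref{plateau}) for $g$. Its middle half has length
$1/(4N^2)$ and has distance at least $1/(8N^2)$ from every $s_k$. There
$|g|\ge M/2$ and $|1/\rho|\le1+16N^2\le24N^2$. Combining this with (\ref{mean})
and (\ref{squares}), we obtain
\[
\frac{M}{192N^4}\le\left|\int_{-1}^1g\rho\right|
\le\left|\int_{-1}^1g\right|+2\max_k|F_k|
\le1+2\mu+32\sqrt{N^5M\mu}.
\]
Hence either $M\le CN^4(1+\mu)$ or $M\le CN^{13}\mu$.
\end{proof}
\smallskip

\begin{proposition}\label{wild}
There is an absolute constant $\lambda$ such that, if $\Lambda\ge N^\lambda$,
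then $(\ref{feasible})$ has a solution $x\in\C{P}_N$ with $L=1$ and
$|x(1)+1|\le1/N$.
\end{proposition}
\begin{proof}
Let $\varepsilon=1/(25N^2)$. We first find $g,h\in\C{P}_N$ such that
\begin{equation}\label{gh}
\begin{array}{c}
g(-1)=1,\quad|g(1)-1|\le1,\quad h(-1)=0,\quad h(1)=1,\\[.05in]
\max\{|\dot g(\tau_i)|,|\dot h(\tau_i)|\}\le\varepsilon|g(\tau_i)|,
\quad1\le i\le N.
\end{array}
\end{equation}
Choose $j$ with $\|\ell_j\|\ge\Lambda/N$, and let
$H(\tau)=\int_{-1}^\tau\ell_j$. If $|H(1)|\ge1/\varepsilon$, take $g=1$ and
$h=H/H(1)$. Otherwise take $g=1\pm\varepsilon H$, with the sign chosen so that
$g(\tau_j)\ge1$. This polynomial has degree $N$ and satisfies the conditions on
$g$ in (\ref{gh}). Markov's inequality gives $\|g\|\ge\varepsilon\Lambda/N^3$. If
$\lambda$ is large enough, then $\mu\ge2/\varepsilon$ in Lemma~\ref{zeros}. Let
$v$ attain the maximum there, and put $h(\tau)=\mu^{-1}\int_{-1}^\tau v$. Then
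$|\dot h(\tau_i)|\le2|g(\tau_i)|/\mu$, which completes (\ref{gh}).

Now let $x=g-\delta h$, where $|\delta-1-g(1)|\le1/N$. Then $x(-1)=1$,
$|x(1)+1|\le1/N$, and $0<\delta\le4$. A closed interval of length $2/N$ is not
covered by $N$ open intervals of length $2/N^2$. We can therefore choose
$\delta$ at distance at least $1/N^2$ from each ratio $g(\tau_i)/h(\tau_i)$ for
which $h(\tau_i)\ne0$. For every $i$ this gives
$|h(\tau_i)|\le N^2|x(\tau_i)|$, and hence $|g(\tau_i)|\le5N^2|x(\tau_i)|$. By
(\ref{gh}), $|\dot x(\tau_i)|\le5\varepsilon|g(\tau_i)|\le|x(\tau_i)|$.
\end{proof}
\smallskip

{\it Proof of Theorem~$\ref{main}$.}
We show that for any $N\ge2$ points, (\ref{feasible}) has a solution with
$L=C\log N$ and $|x(1)+1|\le1/N$. If $\Lambda\ge N^\lambda$, this follows from
Proposition~\ref{wild}. If $\Lambda<N^\lambda$, then
$\log Q\le(\lambda+2)\log N$, and it follows from Proposition~\ref{cross} with
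$r=1$, provided that $N$ exceeds an absolute constant $N_0$. If $N\le N_0$,
choose $\xi\in[0,1/(2N)]$ at distance at least $1/(4N^2)$ from all the points.
Then $x(\tau)=(\xi-\tau)/(\xi+1)$ satisfies $|x(1)+1|\le1/N$, and it satisfies
(\ref{feasible}) with $L=4N_0^2$.

Consequently, when $T\ge2C\log N$, problem (\ref{D}) has a feasible point with
cost at most $1/N^2$.
\endproof
\smallskip

Theorem~\ref{main} also restricts $hp$ schemes. Suppose that a single mesh
interval of length $\Delta$ carries $N$ points, where $2\le N\le e^{c\Delta}$.
Using the solution just constructed on that interval, and the zero control on
all the others, gives a cost of at most $1/N^2$.

\section{Upper bounds for the Radau points}\label{radau}
In this section we prove Theorem~\ref{upper}. Let $\omega_j$ now denote the Radau
weights on $[-1,1]$. They are positive, and the quadrature is exact on
$\C{P}_{2N-2}$. Hence $\|v\|_\omega=(\sum_j\omega_jv(\tau_j)^2)^{1/2}$ agrees
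with the $L^2$ norm on $\C{P}_{N-1}$. Let $\chi_i$ be the indicator function of
$[-1,\tau_i)$, and let $K_i$ be its $L^2$ projection onto $\C{P}_{N-1}$. For
$x\in\C{P}_N$ we have
\begin{equation}\label{kernel}
x(\tau_i)-x(-1)=\int_{-1}^1K_i\dot x
=\sum_{j=1}^N\omega_jK_i(\tau_j)\dot x(\tau_j).
\end{equation}
Write $X=\max_j|x(\tau_j)|$.

The Schwarz inequality gives $\sum_j\omega_j|K_i(\tau_j)|\le2$ for all $N\ge1$.
This is the bound (P1) of \cite{Radau}, proved in \cite{hp}. On a mesh interval
of length at most $1/3$, scaled to $[-1,1]$, a feasible state satisfies
$|\dot x(\tau_j)|\le X/6$. By (\ref{kernel}), $|x(\tau_i)-x(-1)|\le X/3$, and
therefore $|x(\tau_i)-x(-1)|\le|x(-1)|/2$. Since $\tau_N=1$, positivity in case
(b) follows by induction over the mesh.

For case (a), we compare (\ref{kernel}) with Euler's method. Let $d=N^{-1/2}$.
By Jackson's theorem \cite{DL}, a function with Lipschitz constant $1/d$ lies
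within $C/(Nd)=Cd$ of $\C{P}_{N-1}$ in the sup-norm. Apply this first to the
piecewise linear function that equals $1$ within distance $d$ of $\tau_i$ and $0$
beyond distance $2d$. Exactness of the quadrature shows that the points within
distance $d$ of $\tau_i$ have total weight at most $Cd$. Apply it next to a
piecewise linear function that agrees with $\chi_i$ outside
$[\tau_i-d,\tau_i+d]$. We obtain $\psi\in\C{P}_{N-1}$ such that both
$\|\chi_i-\psi\|_{L^2}$ and $\|\chi_i-\psi\|_\omega$ are at most $C\sqrt d$.
Since $\|K_i-\psi\|_\omega\le\|\chi_i-\psi\|_{L^2}$, it follows that
\begin{equation}\label{euler}
\omega_i\le\eta\quad\mbox{and}\quad
\sum_{j=1}^N\omega_j|K_i(\tau_j)-\chi_i(\tau_j)|\le\eta,
\quad\mbox{where }\eta=CN^{-1/4}.
\end{equation}

Let $L=T/2$. If $N\ge e^{CT}$ with $C$ large, then $2L\eta e^{8L}<1$. Suppose
that $\dot x(\tau_j)=b_jx(\tau_j)$ with $|b_j|\le L$, and put
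$E_i=\prod_{j<i}(1+\omega_jb_j)$. Since $L\omega_j\le1/2$, we have
$e^{-4L}\le E_i\le e^{2L}$. By (\ref{kernel}) and (\ref{euler}),
\[
\Bigl|x(\tau_i)-x(-1)-\sum_{j<i}\omega_jb_jx(\tau_j)\Bigr|\le L\eta X .
\]
The discrete Gronwall inequality gives
$|x(\tau_i)-x(-1)E_i|\le L\eta e^{2L}X$. Hence $X\le2e^{2L}|x(-1)|$. In
particular, the homogeneous collocation equations have only the zero solution,
so every control determines a state. When $x(-1)=1$,
\[
|x(\tau_i)-E_i|\le2L\eta e^{4L}<e^{-4L},
\]
and thus $x(\tau_i)>0$. The choice $b_j=-L$ gives $E_N\le e^{1/2-2L}$, and so
$x(1)\le3e^{-T}$.

In both cases, positivity at the final point shows that the terminal cost
exceeds $1$. Positivity also makes every term of (\ref{BD}) nonnegative. The sum
then vanishes only if all $u_i=0$, which forces $x=1$. This proves
Theorem~\ref{upper}.

\section{Invertibility}\label{inverse}
We turn to Theorem~\ref{singular}. For part (a), let
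\[
y(\tau)=\sum_{j=1}^N\frac{\sigma^{j-1}(1+\tau)^j}{j!},
\qquad\mbox{so that}\qquad
\dot y-\sigma y=1-\frac{\sigma^N(1+\tau)^N}{N!}.
\]
The right side lies in $[0,1]$ because $2\sigma\le N/e$. Since $y(-1/2)\ge1/2$
and $\dot y\ge\sigma y$, we have $y\ge e^{\sigma/2}/2$ on $[0,1]$. The hypothesis
implies $N\ge C\log Q$. By Lemma~\ref{points}(c), we can apply
Lemma~\ref{absorb} with $a=\sigma$, $\varepsilon=1$, $r=1$, and
$\C{J}=\{i:\tau_i<0\}$. The polynomial $x=y+h$ lies in $\C{P}_N$, vanishes at
$-1$, and satisfies
\begin{equation}\label{null}
|\dot x(\tau_i)-\sigma x(\tau_i)|\le Q^{-1}|x(\tau_i)|
\end{equation}
for $i\in\C{J}$. On $[0,1]$ we have $|\dot x-\sigma x|\le1+2Q^{\kappa+2}$ and
$x\ge e^{\sigma/2}/2-Q^{\kappa+1}$. When $\sigma\ge C\log Q$ with $C$ large, $x$
is therefore nonzero and (\ref{null}) holds for all $i$. Thus $x$ solves the
homogeneous system (\ref{lin}) for some $b_i$ with $|b_i-\sigma|\le1/Q\le1/N$.

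For part (b), we combine weighted Fekete points \cite{ST} with the diagonal
coercivity criterion for implicit Runge--Kutta equations \cite{CHS}. Choose
$\tau_1,\ldots,\tau_N\in[-1,1]$ to maximize
\[
\Psi=\prod_{i<j}|\tau_i-\tau_j|\;\prod_{i=1}^N(1+\tau_i)e^{-\nu\tau_i}.
\]
The maximum is positive, so the points are distinct and greater than
$\tau_0=-1$. If $x\in\C{P}_N$ and $x(-1)=0$, then
$\dot x(\tau_i)=\sum_{j=1}^ND_{ij}x(\tau_j)$, where
\[
D_{ii}=\sum_{l\ne i}\frac1{\tau_i-\tau_l},\qquad
D_{ij}=\frac{\gamma_i}{\gamma_j(\tau_i-\tau_j)}\quad(i\ne j),\qquad
\gamma_i=\prod_{l\ne i}(\tau_i-\tau_l),
\]
and $l$ ranges from $0$ to $N$. Each $\tau_i$ is free to decrease, so optimality
gives $0\le\partial\log\Psi/\partial\tau_i=D_{ii}-\nu$. The off-diagonal part of
the matrix $(\gamma_i^{-2}D_{ij})$ is skew-symmetric. A solution of the
homogeneous system therefore satisfies
\[
0=\sum_{i=1}^N\gamma_i^{-2}x(\tau_i)\left[\dot x(\tau_i)-b_ix(\tau_i)\right]
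=\sum_{i=1}^N\gamma_i^{-2}(D_{ii}-b_i)x(\tau_i)^2 .
\]
If all $b_i<\nu$, then $x$ vanishes at $\tau_0,\ldots,\tau_N$, and so $x=0$.

To bound $\Lambda$, replace $\tau_j$ in $\Psi$ by any $\tau\in[-1,1]$. Since
$\Psi$ cannot increase,
\[
|(1+\tau)\ell_j(\tau)|\le(1+\tau_j)e^{\nu(\tau-\tau_j)}\le2e^{2\nu}.
\]
The mean value theorem and Markov's inequality, applied to $(1+\tau)\ell_j$,
give $\|\ell_j\|\le2N^2e^{2\nu}$. Summing over $j$ completes the proof of
Theorem~\ref{singular}.

\section{Conclusions}
For a scalar control problem with entire data, global polynomial collocation
requires $e^{\Theta(T)}$ points to approximate the optimal value, even with the
best placement of the points. A Radau scheme on a mesh excludes the spurious
trajectories with $O(T)$ points. For points with a polynomially bounded Lebesgue
constant, spurious trajectories can coexist with an exact discrete local
minimizer, and they satisfy bounds on any fixed number of derivatives as well as
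a residual tolerance of any fixed algebraic order. For such points, the bound on
the Jacobian that guarantees invertible discrete dynamics can grow at most
logarithmically with the degree.

\begin{thebibliography}{99}

\bibitem{AHR}
{\sc G.~Abadia-Doyle, W.~W. Hager, and A.~V. Rao}, {\em Integral form of
Legendre-Gauss-Lobatto collocation for optimal control}, arXiv:2506.13938, 2025.

\bibitem{CHS}
{\sc M.~Crouzeix, W.~H. Hundsdorfer, and M.~N. Spijker}, {\em On the existence
of solutions to the algebraic equations in implicit Runge-Kutta methods}, BIT,
23 (1983), pp.~84--91.

\bibitem{DL}
{\sc R.~A. DeVore and G.~G. Lorentz}, {\em Constructive Approximation},
Springer, Berlin, 1993.

\bibitem{EHR}
{\sc J.~D. Eide, W.~W. Hager, and A.~V. Rao}, {\em Modified Legendre-Gauss-Radau
collocation method for solving optimal control problems with nonsmooth
solutions}, arXiv:1909.03326, 2019.

\bibitem{EKR}
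{\sc G.~Elnagar, M.~Kazemi, and M.~Razzaghi}, {\em The pseudospectral Legendre
method for discretizing optimal control problems}, IEEE Trans. Automat. Control,
40 (1995), pp.~1793--1796.

\bibitem{FR}
{\sc F.~Fahroo and I.~M. Ross}, {\em Direct trajectory optimization by a
Chebyshev pseudospectral method}, J. Guid. Control Dyn., 25 (2002),
pp.~160--166.

\bibitem{Garg}
{\sc D.~Garg, M.~A. Patterson, W.~W. Hager, A.~V. Rao, D.~A. Benson, and G.~T.
Huntington}, {\em A unified framework for the numerical solution of optimal
control problems using pseudospectral methods}, Automatica, 46 (2010),
pp.~1843--1851.

\bibitem{GRKF}
{\sc Q.~Gong, I.~M. Ross, W.~Kang, and F.~Fahroo}, {\em Connections between the
covector mapping theorem and convergence of pseudospectral methods for optimal
control}, Comput. Optim. Appl., 41 (2008), pp.~307--335.

\bibitem{hp}
{\sc W.~W. Hager, H.~Hou, S.~Mohapatra, A.~V. Rao, and X.-S. Wang},
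{\em Convergence rate for a Radau hp collocation method applied to constrained
optimal control}, Comput. Optim. Appl., 74 (2019), pp.~275--314.

\bibitem{Radau}
{\sc W.~W. Hager, H.~Hou, and A.~V. Rao}, {\em Convergence rate for a Radau
collocation method applied to unconstrained optimal control}, arXiv:1508.03783,
2015.

\bibitem{Leb}
{\sc W.~W. Hager, H.~Hou, and A.~V. Rao}, {\em Lebesgue constants arising in a
class of collocation methods}, arXiv:1507.08316, 2015.

\bibitem{Gauss}
{\sc W.~W. Hager, H.~Hou, and A.~V. Rao}, {\em Convergence rate for a Gauss
collocation method applied to unconstrained optimal control}, J. Optim. Theory
Appl., 169 (2016), pp.~801--824.

\bibitem{HLMRW}
{\sc W.~W. Hager, J.~Liu, S.~Mohapatra, A.~V. Rao, and X.-S. Wang},
{\em Convergence rate for a Gauss collocation method applied to constrained
optimal control}, SIAM J. Control Optim., 56 (2018), pp.~1386--1411.

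\bibitem{HW}
{\sc B.~Holm and T.~P. Wihler}, {\em Continuous and discontinuous Galerkin time
stepping methods for nonlinear initial value problems with application to finite
time blow-up}, arXiv:1407.5520, 2014.

\bibitem{Kang}
{\sc W.~Kang}, {\em On the rate of convergence for the pseudospectral optimal
control of feedback linearizable systems}, arXiv:0904.0833, 2009.

\bibitem{PTK}
{\sc R.~B. Platte, L.~N. Trefethen, and A.~B.~J. Kuijlaars}, {\em Impossibility
of fast stable approximation of analytic functions from equispaced samples},
SIAM Rev., 53 (2011), pp.~308--318.

\bibitem{ST}
{\sc E.~B. Saff and V.~Totik}, {\em Logarithmic Potentials with External
Fields}, Springer, Berlin, 1997.

\bibitem{SGAD}
{\sc P.~Sharma, J.~Y.~M. Goh, B.~A\c{c}{\i}kme\c{s}e, and F.~Djeumou},
{\em Transcription-induced failure modes in 6-DOF rocket landing trajectory
optimization}, arXiv:2605.08420, 2026.

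\bibitem{TE}
{\sc L.~N. Trefethen and M.~Embree}, {\em Spectra and Pseudospectra}, Princeton
University Press, Princeton, 2005.

\bibitem{TT}
{\sc L.~N. Trefethen and M.~R. Trummer}, {\em An instability phenomenon in
spectral methods}, SIAM J. Numer. Anal., 24 (1987), pp.~1008--1023.

\bibitem{ZJ}
{\sc Y.~Zou and F.~Jiang}, {\em Re-examining the Legendre-Gauss-Lobatto
pseudospectral methods for optimal control}, arXiv:2507.01660, 2025.

\end{thebibliography}
\end{document}
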